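# An elementary proof of the convergence of the empirical discrete copula process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the limit theorem of Geenens, Kojadinovic and Martini for the empirical discrete copula. The theorem is obtained in full: any dimension, any admissible pattern of structural zeros, any rate and limit law for the empirical frequencies, and the explicit 'sandwich' covariance under random sampling. A probability array and its copula array have the same log-contrasts. Once differences of logarithms are written as slopes times increments, the estimation error therefore solves a linear system, exactly and at every sample size. The Cauchy–Schwarz inequality then gives consistency, and Slutsky's lemma gives the limit law. Neither the implicit function theorem nor any earlier result on $\mathcal I$-projections is used. The argument also covers the critical supports left out of the original statement.

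## 1 Introduction

Copulas describe the dependence within a continuous random vector separately from its margins. For discrete vectors, the classical construction no longer achieves this (Genest and Nešlehová, 2007). Geenens (2020) proposed instead to represent the dependence in a probability table by the table with uniform margins that is nearest to it in Kullback–Leibler divergence. That table is called its *copula array*.

The natural estimator is the copula array of the smoothed sample frequencies. Kojadinovic and Martini (2024) studied it for two variables without structural zeros. Geenens, Kojadinovic and Martini (2025, Theorem 4.1), hereafter GKM, obtained its consistency and limit law in any dimension, with structural zeros allowed. Their proof takes the existence and form of the projection from Csiszár (1975) and parameterises the copula arrays with a given support. It then applies the delta method through a general differentiability theorem for $\phi$-projections, established in a separate paper (Geenens et al., 2024).

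The most direct existing method applies the implicit function theorem to the optimality conditions. It is used by Kojadinovic and Martini (2024, Proposition 2.5), by Klatt et al. (2020) for regularised optimal transport, and by Ducellier et al. (2024) for raking. The sensitivity of raked tables was already studied by Causey (1972), and GKM trace a covariance of the same form as theirs to Freeman and Koch (1976).

Our contribution is to show that the optimality conditions can be solved directly for the estimation error. For any two arrays $\mathbf p,\mathbf q$ with the same admissible support, the copula arrays satisfy
$$\boldsymbol\gamma_{\mathbf q}-\boldsymbol\gamma_{\mathbf p}=J(\mathbf p,\mathbf q)\,(\mathbf q-\mathbf p),$$
where $J$ is a continuous matrix function and $J(\mathbf p,\mathbf p)$ is the Jacobian of GKM. There is no remainder term, and $\mathbf q$ need not be close to $\mathbf p$.

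We are not aware of an earlier proof along these lines, but the ingredients are familiar. Lemma 2.1 is contained in Csiszár (1975) and is reproved here. Inequality (2.6) comes from the usual monotonicity argument. It is a Euclidean variant of the stability bound of Eckstein and Nutz (2022, Proposition 3.12); see also Duan et al. (2026, Theorem 2.1). Factoring an increment through a continuous slope is Carathéodory's approach to derivatives (Kuhn, 1991), and also underlies mean-value expansions of estimating equations (Newey and McFadden, 1994). Our slopes are reciprocals of logarithmic means (Carlson, 1972).

Section 2 presents the identity and Section 3 the limit theorem. Section 4 gives two applications, and Section 5 some closing comments. Complete proofs are in Appendix A.

## 2 $d$-variate discrete copulas

### 2.1 Probability arrays and copula arrays

Fix $d\ge1$ and integers $r_1,\dots,r_d\ge2$. Write $[r]=\{1,\dots,r\}$ and $\mathcal R=[r_1]\times\dots\times[r_d]$. We identify an array $\mathbf a=(a_i)_{i\in\mathcal R}$ with its column-major vectorisation, and $\|\cdot\|$ is the Euclidean norm. The support of $\mathbf a$ is $\operatorname{Supp}(\mathbf a)=\{i:a_i\neq0\}$. Its $\ell$th margin is the vector with entries $\sum_{i:\,i_\ell=j}a_i$, $j\in[r_\ell]$.

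A *probability array* has non-negative entries summing to one. Let $\Gamma$ be the set of *copula arrays*, that is, probability arrays whose $d$ margins are uniform. Fix $\mathcal S\subseteq\mathcal R$, and let $\mathcal P(\mathcal S)$ and $\Gamma(\mathcal S)$ be the sets of probability arrays and of copula arrays with support exactly $\mathcal S$.

**Condition 2.1.** $\Gamma(\mathcal S)\neq\varnothing$.

The difference of two elements of $\Gamma(\mathcal S)$ lies in the linear space
$$\boldsymbol\Delta^\circ=\{\Delta:\ \operatorname{Supp}(\Delta)\subseteq\mathcal S\text{ and all margins of }\Delta\text{ vanish}\}.$$
The entries of any $\Delta\in\boldsymbol\Delta^\circ$ sum to zero.

**Condition 2.2.** $\dim\boldsymbol\Delta^\circ\ge1$.

These are Conditions 3.1 and 3.2 of GKM. Under the second, $A$ denotes any matrix whose columns form a basis of $\boldsymbol\Delta^\circ$.

### 2.2 $\mathcal I$-projections and log-contrasts

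For $\mathbf p\in\mathcal P(\mathcal S)$ and $\boldsymbol\gamma\in\Gamma$, set
$$\mathcal I(\boldsymbol\gamma\|\mathbf p)=\sum_{i\in\mathcal S}\gamma_i\log\frac{\gamma_i}{p_i}\qquad\text{if }\operatorname{Supp}(\boldsymbol\gamma)\subseteq\mathcal S,\tag{2.1}$$
with $0\log0=0$, and $\mathcal I(\boldsymbol\gamma\|\mathbf p)=\infty$ otherwise. An *$\mathcal I$-projection* of $\mathbf p$ is a minimiser of $\mathcal I(\cdot\|\mathbf p)$ over $\Gamma$. If $\mathbf a$ is positive on $\mathcal S$, then $\log\mathbf a$ denotes the array with entries $\log a_i$ on $\mathcal S$ and $0$ elsewhere.

**Lemma 2.1.** *Under Condition 2.1, every $\mathbf p\in\mathcal P(\mathcal S)$ has an $\mathcal I$-projection. Any such projection $\boldsymbol\gamma$ belongs to $\Gamma(\mathcal S)$ and satisfies*
$$\Delta^\top\log\boldsymbol\gamma=\Delta^\top\log\mathbf p\qquad\text{for all }\Delta\in\boldsymbol\Delta^\circ.\tag{2.2}$$

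*Proof.* See Appendix A. □

For a positive $2\times2$ table, (2.2) says that the projection preserves the odds ratio.

### 2.3 Increments of the copula array

Let $\mathbf a,\mathbf b$ be probability arrays that are positive on $\mathcal S$. Define $D(\mathbf a,\mathbf b)$ as the diagonal matrix whose $i$th diagonal entry is $0$ for $i\notin\mathcal S$ and, for $i\in\mathcal S$, is the slope of the logarithm between $a_i$ and $b_i$:
$$\int_0^1\frac{dt}{(1-t)a_i+tb_i}=\begin{cases}\dfrac{\log b_i-\log a_i}{b_i-a_i}&\text{if }a_i\ne b_i,\\[2mm] 1/a_i&\text{if }a_i=b_i.\end{cases}\tag{2.3}$$
We abbreviate $D(\mathbf a,\mathbf a)$ to $D_{\mathbf a}$. The integral form shows that $D$ is continuous in $(\mathbf a,\mathbf b)$, and by construction
$$\log\mathbf b-\log\mathbf a=D(\mathbf a,\mathbf b)(\mathbf b-\mathbf a).\tag{2.4}$$
Since $a_i,b_i\le1$, the integrand in (2.3) is at least $1$. Hence
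$$\Delta^\top D(\mathbf a,\mathbf b)\,\Delta\ge\|\Delta\|^2\qquad\text{for all }\Delta\in\boldsymbol\Delta^\circ.\tag{2.5}$$
Combining these two facts with (2.2) gives the key result.

**Proposition 2.1.** *Assume Condition 2.1. Let $\boldsymbol\gamma_{\mathbf p}$ and $\boldsymbol\gamma_{\mathbf q}$ be any $\mathcal I$-projections of $\mathbf p,\mathbf q\in\mathcal P(\mathcal S)$.*

*(i) We have*
$$\|\boldsymbol\gamma_{\mathbf q}-\boldsymbol\gamma_{\mathbf p}\|\le\|\log\mathbf q-\log\mathbf p\|.\tag{2.6}$$
*In particular, the projection is unique and $\mathbf p\mapsto\boldsymbol\gamma_{\mathbf p}$ is continuous on $\mathcal P(\mathcal S)$.*

*(ii) If Condition 2.2 also holds, the matrix*
$$J(\mathbf p,\mathbf q)=A\left[A^\top D(\boldsymbol\gamma_{\mathbf p},\boldsymbol\gamma_{\mathbf q})A\right]^{-1}A^\top D(\mathbf p,\mathbf q)$$
*is well defined and continuous in $(\mathbf p,\mathbf q)$, and*
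$$\boldsymbol\gamma_{\mathbf q}-\boldsymbol\gamma_{\mathbf p}=J(\mathbf p,\mathbf q)(\mathbf q-\mathbf p).\tag{2.7}$$

*Proof.* See Appendix A. □

The unique projection $\boldsymbol\gamma_{\mathbf p}$ is *the copula array of* $\mathbf p$.

## 3 The empirical discrete copula

Let $\mathbf X$ be a $d$-variate random vector whose $\ell$th component takes $r_\ell$ values. Replacing those values by their ranks, we regard $\mathbf X$ as $\mathcal R$-valued. Its probability array $\mathbf p$ has a known support $\mathcal S$ satisfying Condition 2.1.

Let $\mathbf X_1,\dots,\mathbf X_n$ be copies of $\mathbf X$, not necessarily independent, and let $\mathbf p_n$ be their array of relative frequencies. With $\mathbf 1_{\mathcal S}$ the indicator array of $\mathcal S$, the estimators of GKM are
$$\widehat{\mathbf p}_n=\frac n{n+1}\,\mathbf p_n+\frac1{n+1}\,\frac{\mathbf 1_{\mathcal S}}{|\mathcal S|},\qquad\widehat{\boldsymbol\gamma}_n=\boldsymbol\gamma_{\widehat{\mathbf p}_n}.\tag{3.1}$$
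Almost surely $\widehat{\mathbf p}_n\in\mathcal P(\mathcal S)$ for all $n$, so the *empirical copula array* $\widehat{\boldsymbol\gamma}_n$ is well defined. Taking $\mathbf q=\widehat{\mathbf p}_n$ in Proposition 2.1 leads to the main theorem.

**Theorem 3.1** (GKM, Theorem 4.1). *Assume Condition 2.1.*

*(a) If $\widehat{\mathbf p}_n\to\mathbf p$ in probability (respectively, almost surely), then $\widehat{\boldsymbol\gamma}_n\to\boldsymbol\gamma_{\mathbf p}$ in probability (respectively, almost surely).*

*Assume Condition 2.2 as well, and put*
$$H=A^\top D_{\boldsymbol\gamma_{\mathbf p}}A,\qquad J_{\mathbf p}=J(\mathbf p,\mathbf p)=AH^{-1}A^\top D_{\mathbf p}.$$

*(b) If $s_n\to\infty$ and $s_n(\widehat{\mathbf p}_n-\mathbf p)\xrightarrow{\mathcal L}\mathbf Z$ for some random vector $\mathbf Z$, then*
$$s_n(\widehat{\boldsymbol\gamma}_n-\boldsymbol\gamma_{\mathbf p})\xrightarrow{\mathcal L}J_{\mathbf p}\mathbf Z.$$

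*(c) If $\mathbf X_1,\dots,\mathbf X_n$ are independent, then $\sqrt n\,(\widehat{\boldsymbol\gamma}_n-\boldsymbol\gamma_{\mathbf p})\xrightarrow{\mathcal L}\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\boldsymbol\gamma})$, where*
$$\boldsymbol\Sigma_{\boldsymbol\gamma}=AH^{-1}\left[A^\top D_{\mathbf p}A\right]H^{-1}A^\top.$$

*Proof.* See Appendix A. □

**Remark 3.1.** These are exactly the matrices of GKM. Let $R$ be the $|\mathcal S|\times|\mathcal R|$ matrix that selects the entries in $\mathcal S$, and let $\widetilde A=RA$. For $\mathbf a\in\mathcal P(\mathcal S)$ we have $D_{\mathbf a}=R^\top\operatorname{diag}^{-1}(R\mathbf a)R$, so
$$A^\top D_{\mathbf a}A=\widetilde A^\top\operatorname{diag}^{-1}(R\mathbf a)\widetilde A,\qquad A^\top D_{\mathbf p}=\widetilde A^\top\operatorname{diag}^{-1}(R\mathbf p)R.$$
Substitution turns $J_{\mathbf p}$ into the Jacobian of their Proposition 3.3, and $\boldsymbol\Sigma_{\boldsymbol\gamma}$ into the covariance of their Theorem 4.1(c). □

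**Remark 3.2.** A proof by the implicit function theorem, even one tailored to this problem, also needs Lemma 2.1 and the invertibility of $H$. It must then construct a differentiable local solution of (2.2), identify that solution with the projection, compute its derivative and apply the delta method. Here those steps are replaced by the two lines (A.2) and (A.3) and Slutsky's lemma. Uniqueness, continuity and invertibility all come from the single inequality (2.5). Differentiability of the projection is never needed, although it follows from (2.7) and the continuity of $J$. □

## 4 Applications

### 4.1 Concordance and quasi-independence

GKM base their applications on two affine functions of the copula array: Yule's coefficient $\Upsilon$, and the coordinate vector $\boldsymbol\theta$ in the basis $A$, which they use to test quasi-independence. Both inherit their asymptotics from Theorem 3.1. For instance,
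$$\widehat{\boldsymbol\theta}_n-\boldsymbol\theta_{\mathbf p}=(A^\top A)^{-1}A^\top(\widehat{\boldsymbol\gamma}_n-\boldsymbol\gamma_{\mathbf p}),$$
so their Proposition 4.1, from which they derive the theorem, becomes a consequence of it.

**Example 4.1.** For a positive $2\times2$ table, take $A=(1,-1,-1,1)^\top$. The copula array has diagonal entries $(1+\Upsilon)/4$ and off-diagonal entries $(1-\Upsilon)/4$. Thus $\Upsilon=A^\top\boldsymbol\gamma_{\mathbf p}$ and $H=16/(1-\Upsilon^2)$. Under random sampling, the plug-in estimator of $\Upsilon$ has asymptotic variance
$$A^\top\boldsymbol\Sigma_{\boldsymbol\gamma}A=\frac{(1-\Upsilon^2)^2}{16}\sum_{i\in\mathcal R}\frac1{p_i}.$$
This is the classical formula for the colligation coefficient of Yule (1912). □

### 4.2 Critical supports

Condition 2.1 can fail even though the set
$$K=\{\boldsymbol\gamma\in\Gamma:\operatorname{Supp}(\boldsymbol\gamma)\subseteq\mathcal S\}\tag{4.1}$$
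is non-empty. This is case (a) of Remark 2.2 in GKM, which their theorem does not cover. Let $\mathcal S^*$ be the union of the supports of the elements of $K$.

**Corollary 4.1.** *Theorem 3.1 remains true with Condition 2.1 weakened to $K\ne\varnothing$, provided that $\boldsymbol\Delta^\circ$, $A$ and $D$ are defined with $\mathcal S^*$ in place of $\mathcal S$.*

*Proof.* See Appendix A. □

If $K=\varnothing$, the divergence is infinite on all of $\Gamma$ and there is no copula array to estimate.

## 5 Conclusion

The large-sample theory of the empirical discrete copula follows from two facts: the projection preserves log-contrasts, and the slopes of the logarithm on $(0,1]$ are continuous and at least one. Together they give the exact identity (2.7), which transfers any limit law of the empirical frequencies to the empirical copula array. Finiteness of the support is used both for compactness and for the continuity of $\log$ and $D$, so countably infinite supports would require further arguments.

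## Appendix A Proofs

### Proof of Lemma 2.1

The set $K$ in (4.1) is compact and non-empty. The function $\mathcal I(\cdot\|\mathbf p)$ is continuous on $K$ and infinite on $\Gamma\setminus K$, so minimisers exist and lie in $K$. Let $\boldsymbol\gamma$ be one of them.

For $\Delta\in\boldsymbol\Delta^\circ$, put $f(t)=\mathcal I(\boldsymbol\gamma+t\Delta\|\mathbf p)$. Whenever $\boldsymbol\gamma+t\Delta$ is positive on $\mathcal S$, it belongs to $\Gamma(\mathcal S)$ and, since $\sum_i\Delta_i=0$,
$$f'(t)=\sum_{i\in\mathcal S}\Delta_i\log\frac{\gamma_i+t\Delta_i}{p_i}.\tag{A.1}$$

First take $\Delta=\boldsymbol\gamma^+-\boldsymbol\gamma$ with $\boldsymbol\gamma^+\in\Gamma(\mathcal S)$. Then $f$ is continuous on $[0,1]$ and (A.1) holds on $(0,1)$. As $t\downarrow0$, the terms with $\gamma_i>0$ stay bounded, while any term with $\gamma_i=0$ has $\Delta_i>0$ and tends to $-\infty$. Such a term would force $f(t)<f(0)$ for small $t>0$, contradicting minimality. Hence $\boldsymbol\gamma\in\Gamma(\mathcal S)$.

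For an arbitrary $\Delta\in\boldsymbol\Delta^\circ$, formula (A.1) therefore holds in a neighbourhood of $t=0$. Minimality gives $f'(0)=0$, which is (2.2). □

### Proof of Proposition 2.1

Let $\boldsymbol\delta=\boldsymbol\gamma_{\mathbf q}-\boldsymbol\gamma_{\mathbf p}$, which lies in $\boldsymbol\Delta^\circ$, and let $W=D(\boldsymbol\gamma_{\mathbf p},\boldsymbol\gamma_{\mathbf q})$.

(i) Applying (2.5), (2.4) and (2.2) in turn,
$$\|\boldsymbol\delta\|^2\le\boldsymbol\delta^\top W\boldsymbol\delta=\boldsymbol\delta^\top(\log\boldsymbol\gamma_{\mathbf q}-\log\boldsymbol\gamma_{\mathbf p})=\boldsymbol\delta^\top(\log\mathbf q-\log\mathbf p).\tag{A.2}$$
The Cauchy–Schwarz inequality yields (2.6). Taking $\mathbf q=\mathbf p$ gives uniqueness, and letting $\mathbf q\to\mathbf p$ gives continuity.

(ii) Write $\boldsymbol\delta=A\mathbf u$. By (2.4), (2.2) and (2.4) again,
$$A^\top WA\,\mathbf u=A^\top(\log\boldsymbol\gamma_{\mathbf q}-\log\boldsymbol\gamma_{\mathbf p})=A^\top(\log\mathbf q-\log\mathbf p)=A^\top D(\mathbf p,\mathbf q)(\mathbf q-\mathbf p).\tag{A.3}$$
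The matrix $A^\top WA$ is invertible, because (2.5) gives $\mathbf v^\top A^\top WA\mathbf v\ge\|A\mathbf v\|^2>0$ for $\mathbf v\ne\mathbf 0$. Solving (A.3) for $\mathbf u$ and multiplying by $A$ gives (2.7). Finally, $J$ is continuous because $D$, the map $\mathbf p\mapsto\boldsymbol\gamma_{\mathbf p}$ and matrix inversion are continuous. □

### Proof of Theorem 3.1

We use Slutsky's lemma in the following form: if $\mathbf Y_n\xrightarrow{\mathcal L}\mathbf Y$ and the random matrices $M_n$ converge in probability to a constant matrix $M$, then $M_n\mathbf Y_n\xrightarrow{\mathcal L}M\mathbf Y$.

(a) Continuous maps preserve both modes of convergence, so this follows from Proposition 2.1(i).

(b) Since $s_n\to\infty$, the hypothesis implies $\widehat{\mathbf p}_n\to\mathbf p$ in probability. By continuity, $J(\mathbf p,\widehat{\mathbf p}_n)\to J_{\mathbf p}$ in probability. Then (2.7) and Slutsky's lemma give
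$$s_n(\widehat{\boldsymbol\gamma}_n-\boldsymbol\gamma_{\mathbf p})=J(\mathbf p,\widehat{\mathbf p}_n)\;s_n(\widehat{\mathbf p}_n-\mathbf p)\xrightarrow{\mathcal L}J_{\mathbf p}\mathbf Z.$$

(c) By (3.1), $\|\widehat{\mathbf p}_n-\mathbf p_n\|\le2/(n+1)$. The multivariate central limit theorem for $\mathbf p_n$ thus shows that (b) applies with $s_n=\sqrt n$ and $\mathbf Z\sim\mathcal N(\mathbf 0,\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^\top)$. Now $D_{\mathbf p}\operatorname{diag}(\mathbf p)D_{\mathbf p}=D_{\mathbf p}$ and $A^\top D_{\mathbf p}\,\mathbf p=A^\top\mathbf 1_{\mathcal S}=\mathbf 0$. The centred Gaussian vector $J_{\mathbf p}\mathbf Z$ therefore has covariance
$$AH^{-1}A^\top D_{\mathbf p}\left[\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^\top\right]D_{\mathbf p}AH^{-1}A^\top=AH^{-1}\left[A^\top D_{\mathbf p}A\right]H^{-1}A^\top.\qquad\square$$

### Proof of Corollary 4.1

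For each $i\in\mathcal S^*$, choose an element of $K$ that is positive at $i$. The average of these arrays lies in $\Gamma(\mathcal S^*)$, which is therefore non-empty. Moreover, $K$ is exactly the set of copula arrays supported within $\mathcal S^*$, and on $K$ the sum in (2.1) may be restricted to $\mathcal S^*$.

Define $\log$, $D$, $\boldsymbol\Delta^\circ$ and $A$ relative to $\mathcal S^*$. Every element of $\mathcal P(\mathcal S)$ is positive on $\mathcal S^*$, so (2.4) and (2.5) still apply. The three proofs above now go through for $\mathbf p,\mathbf q,\widehat{\mathbf p}_n\in\mathcal P(\mathcal S)$, with sums and positivity taken over $\mathcal S^*$, projections in $\Gamma(\mathcal S^*)$, and $D_{\mathbf p}\,\mathbf p=\mathbf 1_{\mathcal S^*}$. □
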